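\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathcal{P}_{X}}
\newcommand{\esssup}{\operatorname{ess-sup}}
\allowdisplaybreaks[3]

\begin{document}
\title{A Short Proof of the Global Convergence of Multilayer Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Nguyen proved that if the mean field dynamics of a neural network of any depth starts from a bidirectionally diverse initialization and converges, then its limit is a global optimum. Their argument rests on the well-posedness of auxiliary forward and reverse-time flows on function spaces.

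In this note we give a short, self-contained proof of the same theorem that uses no auxiliary flow. It rests on a comparison between two neurons of the network itself: if one neuron misses a target weight, another misses it by about half as much at most. It follows that each layer defines a norm on functions of the input which is conserved during training, and the theorem follows from the triangle inequality for this norm.
\end{abstract}

\section{Introduction}

Under the mean field (MF) scaling, the training of a very wide neural network is described by a nonlinear limiting dynamics. For two layers this goes back to \cite{MMN18,CB18}, among others. Chizat and Bach \cite{CB18} observed that an initialization with rich support can rule out convergence to a suboptimal point. For more layers, Nguyen and Pham \cite{NP23} formulated the MF limit through neuronal embeddings. In this framework they proved global convergence for three layers \cite{PN21} and, under a condition called bidirectional diversity, for any depth \cite[Theorem 2]{PN20}; see also \cite[Section 7]{NP23}. The last result is the subject of this note.

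Its main difficulty is to show that the weights remain diverse at every finite time. To this end, \cite{PN20} attaches to each hidden layer a forward flow and a reverse-time flow on a product of function spaces. The argument needs global existence and uniqueness for both, which are referred to the well-posedness theory of the MF limit, and it needs continuous dependence on the initial condition. The same construction has been used for recurrent networks \cite{ALM23}. Related results rely on algebraic topology \cite{PN21} or on the flow of characteristics being a homeomorphism \cite{PPP26}.

We show that this machinery can be dispensed with. Our proof constructs no solution of any differential equation, and invokes no existence, uniqueness or fixed point theorem. It compares pairs of neurons already present in the network and finds that the distance $\delta$ from a target to the set of neurons obeys $\delta\le\delta/2$. We also replace the study of the supports of the pre-activations, and the ensuing interchange of limits, by one identity: a certain norm does not depend on time. For networks with at least three layers, this norm can be computed explicitly.

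Several ingredients are not ours. From \cite{PN20} we keep the pairing of a neuron's incoming and outgoing weights, the use of orthogonality to pass from one layer to the next, and the closing estimate and optimality argument of Step 3. The halving argument is a form of the classical method of successive corrections for small perturbations of a surjective map, as in Graves \cite{Gra50}. No result from these works is used in the proof.

\paragraph*{Organization.}
Section \ref{sec:setup} defines the MF limit. Section \ref{sec:global} states and proves the theorem. Section \ref{sec:connection} records a finite-time formula that comes out of the proof.

\paragraph*{Notations.}
The letter $K$ stands for a constant whose value may vary between occurrences, and $K_T$ for one that may also depend on a time horizon $T$. Norms are written $|\cdot|$, inner products $\langle\cdot,\cdot\rangle$ and closures ${\rm cl}$. On a product space, $|(a,b)|=|a|+|b|$. A random element has full support if it falls in every open ball with positive probability.

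\section{Multilayer networks in the mean field limit}\label{sec:setup}

Fix a depth $L\ge2$ and probability spaces $(\Omega_i,P_i)$, $1\le i\le L$, with $\Omega_L=\{1\}$. The points of $\Omega_i$ are the neurons of layer $i$. Let $C_i\sim P_i$ and the data $Z=(X,Y)\in\R^d\times\R$ be independent, and let $\PX$ be the law of $X$.

A parameter $F=\{f_i\}_{i\le L}$ consists of measurable functions $f_1:\Omega_1\to\R^d$ and $f_i:\Omega_{i-1}\times\Omega_i\to\R$, $2\le i\le L$, for which the following forward pass is defined:
\begin{align*}
H_1(x,c_1;F)&=\langle f_1(c_1),x\rangle,\\
H_i(x,c_i;F)&=\E_{C_{i-1}}\left[f_i(C_{i-1},c_i)\,\varphi_{i-1}(H_{i-1}(x,C_{i-1};F))\right],\qquad 2\le i\le L,\\
\hat y(x;F)&=\varphi_L(H_L(x,1;F)).
\end{align*}
Here $\varphi_i:\R\to\R$ are the activations. For a loss $\mathcal L:\R\times\R\to\R_{\ge0}$, set $\mathscr L(F)=\E_Z[\mathcal L(Y,\hat y(X;F))]$.

Given a trajectory of parameters $W(t)=\{w_i(t,\cdot)\}_{i\le L}$, abbreviate $H_i(t,x,c_i)=H_i(x,c_i;W(t))$. The backward pass at $z=(x,y)$ is
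\begin{align}
\Delta_L(t,z,1)&=\partial_2\mathcal L(y,\hat y(x;W(t)))\,\varphi_L'(H_L(t,x,1)),\nonumber\\
\Delta_i(t,z,c_i)&=\E_{C_{i+1}}\left[w_{i+1}(t,c_i,C_{i+1})\,\Delta_{i+1}(t,z,C_{i+1})\right]\varphi_i'(H_i(t,x,c_i)),\qquad i<L.\label{eq:back}
\end{align}
The MF limit with initialization $W(0)=\{w_i^0\}_{i\le L}$ and learning rate schedules $\xi_i\ge0$ solves the MF ODEs
\begin{equation}\label{eq:MF}
\begin{aligned}
\partial_t w_1(t,c_1)&=-\xi_1(t)\,\E_Z\left[\Delta_1(t,Z,c_1)\,X\right],\\
\partial_t w_i(t,c_{i-1},c_i)&=-\xi_i(t)\,\E_Z\left[\Delta_i(t,Z,c_i)\,\varphi_{i-1}(H_{i-1}(t,X,c_{i-1}))\right],\qquad 2\le i\le L.
\end{aligned}
\end{equation}
What follows applies to any jointly measurable solution of \eqref{eq:MF} on $[0,\infty)$.

\section{Convergence to global optima}\label{sec:global}

\subsection{Main result}

The hypotheses and the conclusion are those of \cite[Assumption 1 and Theorem 2]{PN20}.

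\begin{assumption}\label{assump}
The MF limit $W(t)$ has the following properties.
\begin{enumerate}
\item Regularity: The activations $\varphi_1,\dots,\varphi_{L-1}$ are $K$-bounded. Every $\varphi_i'$ and every $\xi_i$ is $K$-bounded and $K$-Lipschitz, and $\varphi_L'$ never vanishes. The derivative $\partial_2\mathcal L$ is $K$-bounded, and $K$-Lipschitz in its second argument. Almost surely $|X|\le K$. Every $w_i^0$ has $L^k$ norm at most $K\sqrt k$ for all $k\ge1$.

\item Diversity: The pair $(w_1^0(C_1),w_2^0(C_1,\cdot))$ has full support in $\R^d\times L^2(P_2)$. For $2\le i\le L-1$, the pair $(w_i^0(\cdot,C_i),w_{i+1}^0(C_i,\cdot))$ has full support in $L^2(P_{i-1})\times L^2(P_{i+1})$.

\item Convergence: For some parameter $\bar W=\{\bar w_i\}_{i\le L}$, as $t\to\infty$,
\[
e_i(t):=\E\Big[|w_i(t)-\bar w_i|\prod_{j=i+1}^L|\bar w_j|\Big]\to0\quad(1\le i\le L),\qquad
\esssup|\partial_t w_L(t,C_{L-1},1)|\to0.
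\]
In $e_i(t)$, weights of the first layer are evaluated at $C_1$, and those of a layer $j\ge2$ at $(C_{j-1},C_j)$.

\item Universal approximation: Let $\mathcal F_1=\{\langle u,\cdot\rangle:u\in\R^d\}$ and $\mathcal F_i=L^2(\PX)$ for $i\ge2$. For $1\le i\le L-1$, the span of $\{\varphi_i\circ h:h\in\mathcal F_i\}$ is dense in $L^2(\PX)$.
\end{enumerate}
\end{assumption}

\begin{thm}[Pham and Nguyen]\label{thm:main}
Let Assumption \ref{assump} hold, and let $\xi_L\equiv1$.
\begin{itemize}
\item Case 1: If $\mathcal L$ is convex in its second argument, then
\[
\mathscr L(\bar W)=\inf_F\mathscr L(F)=\inf_{\tilde y}\E_Z[\mathcal L(Y,\tilde y(X))],
\]
where $\tilde y$ ranges over measurable functions $\R^d\to\R$.
\item Case 2: If $\mathcal L$ vanishes wherever $\partial_2\mathcal L$ does, and $Y$ is a function of $X$, then $\mathscr L(\bar W)=0$.
\end{itemize}
\end{thm}

Let us first describe the idea. Suppose that the neurons of a layer are dense at time $s$, and that at a slightly later time $t$ one of them falls short of a target by a vector $e$. Pick a second neuron which, at time $s$, stood at offset nearly $e$ from the first. The two make almost the same move between $s$ and $t$, so the second lands much closer to the target. Density therefore persists. Consequently a supremum over the neurons of a layer is a supremum over all possible pre-activations, and does not depend on time. In particular, $\esssup|\partial_t w_L|$ is a fixed norm of the residual, which must then vanish in the limit.

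\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $V_0=\R^d$ and $V_i=L^2(P_i)$. Define the features $\psi_0(t,x)=x$ and $\psi_i(t,x)=\varphi_i(H_i(t,x,\cdot))\in V_i$ for $1\le i\le L-1$. Their norms are at most $K$ when $|x|\le K$. For a neuron $c$ of a hidden layer $i$, write
\[
\theta_c(t)=(a_c(t),b_c(t))=\big(w_i(t,\cdot,c),\,w_{i+1}(t,c,\cdot)\big)
\]
for its incoming and outgoing weights, with $a_c(t)=w_1(t,c)$ if $i=1$. In every case, $H_i(t,x,c)=\langle a_c(t),\psi_{i-1}(t,x)\rangle$.

\paragraph*{Step 1: Density of the incoming weights.}
Fix $1\le i\le L-1$, $T\ge0$ and a set $G\subseteq\Omega_i$ of full measure. We show that $\{a_c(T):c\in G\}$ is dense in $V_{i-1}$. All times in this step lie in $[0,T]$. Differential equations and inequalities are read in integrated form, and norms pass under integrals by Minkowski's inequality.

First, $|\Delta_j(t,z,\cdot)|\le K_T$ in $V_j$ for $2\le j\le L$. This is clear for $j=L$. If it holds for $j$, then \eqref{eq:MF} bounds $w_j(t)$ by $K_T$ in $L^2(P_{j-1}\times P_j)$, and Cauchy--Schwarz in \eqref{eq:back} gives it for $j-1$.

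With the arguments $t,X,Z$ suppressed, \eqref{eq:MF} says that
\[
\dot a_c=-\xi_i\,\E_Z\big[\langle b_c,\Delta_{i+1}\rangle\,\varphi_i'(\langle a_c,\psi_{i-1}\rangle)\,\psi_{i-1}\big],\qquad
\dot b_c=-\xi_{i+1}\,\E_Z\big[\varphi_i(\langle a_c,\psi_{i-1}\rangle)\,\Delta_{i+1}\big].
\]
After removing a null set from $G$, we have $\theta_c(0)\in V_{i-1}\times V_{i+1}$ for all $c\in G$. Since $\varphi_i$ and $\varphi_i'$ are bounded and Lipschitz, there is a constant $M=M(T)>0$ such that for $c,c'\in G$,
\begin{equation}\label{eq:speed}
|\dot b_c|\le M,\qquad|\dot a_c|\le M|b_c|,\qquad|\dot\theta_{c'}-\dot\theta_c|\le M(1+|b_c|)\,|\theta_{c'}-\theta_c|.
\end{equation}
The first two bounds make each $\theta_c$ a continuous curve in $V_{i-1}\times V_{i+1}$.

We use only the neurons in $G'=\{c\in G:|b_c(0)|\le MT+1\}$. For them, $M(1+|b_c(t)|)\le\Lambda:=M(2MT+2)$. Write $\theta_c[s,t]=\theta_c(t)-\theta_c(s)$ and $\tau=\Lambda^{-1}\log(3/2)$. By \eqref{eq:speed} and Gronwall's inequality, for $c,c'\in G'$ and $0\le t-s\le\tau$,
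\begin{equation}\label{eq:half}
\big|\theta_{c'}[s,t]-\theta_c[s,t]\big|\le\big(e^{\Lambda(t-s)}-1\big)|\theta_{c'}(s)-\theta_c(s)|\le\tfrac12|\theta_{c'}(s)-\theta_c(s)|.
\end{equation}

We claim that for every $t\in[0,T]$,
\begin{equation}\label{eq:slab}
D_t:=\{(a,b)\in V_{i-1}\times V_{i+1}:|b|\le M(T-t)\}\ \subseteq\ {\rm cl}\{\theta_c(t):c\in G'\}.
\end{equation}
This suffices, because $D_T=V_{i-1}\times\{0\}$. At $t=0$ the claim follows from diversity, so it is enough to pass from a time $s$ to a time $t\in[s,s+\tau]$.

Let $u\in D_t$ and $\delta=\inf_{c\in G'}|\theta_c(t)-u|<\infty$. Take any $c\in G'$ and $\epsilon>0$. Since $|\dot b_c|\le M$, the point $v=u-\theta_c[s,t]$ lies in $D_s$, so some $c'\in G'$ has $|\theta_{c'}(s)-v|\le\epsilon$. Using \eqref{eq:half} and $v-\theta_c(s)=u-\theta_c(t)$, we get
\[
\delta\le|\theta_{c'}(t)-u|=\big|\theta_{c'}(s)-v+\theta_{c'}[s,t]-\theta_c[s,t]\big|\le\epsilon+\tfrac12\big(\epsilon+|\theta_c(t)-u|\big).
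\]
Taking the infimum over $\epsilon$ and $c$ gives $\delta\le\delta/2$. Hence $\delta=0$, which proves \eqref{eq:slab}.

\paragraph*{Step 2: A conserved norm.}
For $1\le i\le L-1$ and $g\in L^2(\PX)$, define
\[
N_i(g)=\sup_{h\in\mathcal F_i}\big|\E_Z[g(X)\varphi_i(h(X))]\big|\le K\,\E_Z|g(X)|.
\]
By the universal approximation assumption, $N_i$ is a norm. We show by induction on $i$ that for every $t\ge0$,
\begin{equation}\label{eq:norm}
\esssup\big|\E_Z[g(X)\varphi_i(H_i(t,X,C_i))]\big|=N_i(g).
\end{equation}

The map $a\mapsto\E_Z[g(X)\varphi_i(\langle a,\psi_{i-1}(t,X)\rangle)]$ is Lipschitz on $V_{i-1}$. By Step 1, a bound on it that holds at $a_c(t)$ for almost every $c$ holds everywhere. The left side of \eqref{eq:norm} is therefore the supremum of $|\E_Z[g(X)\varphi_i(h(X))]|$ over $h$ in the linear space
\[
S=\{\langle a,\psi_{i-1}(t,\cdot)\rangle:a\in V_{i-1}\}.
\]
If $i=1$, then $S=\mathcal F_1$. If $i\ge2$, it is enough that $S$ be dense in $L^2(\PX)$, since the expression is Lipschitz in $h$. Let $f$ be orthogonal to $S$. By Fubini's theorem, $\E_Z[f(X)\psi_{i-1}(t,X)]=0$ in $V_{i-1}$. Then \eqref{eq:norm} for $i-1$ gives $N_{i-1}(f)=0$, so $f=0$, as required.

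\paragraph*{Step 3: Passing to the limit.}
Define the residual of a parameter $F$ as the bounded function
\[
r_F(x)=\E_Z\big[\partial_2\mathcal L(Y,\hat y(x;F))\,\big|\,X=x\big]\,\varphi_L'(H_L(x,1;F)).
\]
By \eqref{eq:MF} with $\xi_L\equiv1$ and by \eqref{eq:norm},
\begin{equation}\label{eq:key}
\esssup|\partial_t w_L(t,C_{L-1},1)|=N_{L-1}(r_{W(t)}).
\end{equation}

For $|x|\le K$, the differences $d_i(c_i)=|H_i(x,c_i;W(t))-H_i(x,c_i;\bar W)|$ satisfy $d_1\le K|w_1(t)-\bar w_1|$ and
\[
d_i(c_i)\le K\,\E_{C_{i-1}}\big[|w_i(t,C_{i-1},c_i)-\bar w_i(C_{i-1},c_i)|+|\bar w_i(C_{i-1},c_i)|\,d_{i-1}(C_{i-1})\big].
\]
Iterating gives $d_L(1)\le K\sum_i e_i(t)$. The function $h\mapsto\partial_2\mathcal L(y,\varphi_L(h))\varphi_L'(h)$ is $K$-Lipschitz for every $y$, so $|r_{W(t)}(x)-r_{\bar W}(x)|\le K\sum_i e_i(t)$ as well. By the triangle inequality, \eqref{eq:key} and the convergence assumption,
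\[
N_{L-1}(r_{\bar W})\le N_{L-1}(r_{W(t)})+K\sum_{i=1}^L e_i(t)\to0.
\]
Thus $r_{\bar W}=0$. Writing $\bar y=\hat y(\cdot;\bar W)$ and dividing by $\varphi_L'$, we obtain
\begin{equation}\label{eq:foc}
\E_Z\big[\partial_2\mathcal L(Y,\bar y(X))\,\big|\,X\big]=0\quad\text{almost surely.}
\end{equation}

In Case 1, every measurable $\tilde y$ satisfies
\[
\mathcal L(Y,\tilde y(X))\ge\mathcal L(Y,\bar y(X))+\partial_2\mathcal L(Y,\bar y(X))\,(\tilde y(X)-\bar y(X)).
\]
Conditioning on $X$ removes the last term by \eqref{eq:foc}, and integrating over $X$ then gives $\E_Z[\mathcal L(Y,\tilde y(X))]\ge\mathscr L(\bar W)$. Both equalities follow, since each $\hat y(\cdot;F)$, including $\bar y$, is such a $\tilde y$. In Case 2, \eqref{eq:foc} reads $\partial_2\mathcal L(Y,\bar y(X))=0$, so $\mathcal L(Y,\bar y(X))=0$ almost surely.
\end{proof}

\section{Connection to the residual at finite time}\label{sec:connection}

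The identity \eqref{eq:key} was obtained without the convergence assumption. With at least two hidden layers, its right side has a closed form.

\begin{cor}
Let $L\ge3$ and $\xi_L\equiv1$, and let parts 1, 2 and 4 of Assumption \ref{assump} hold. Write $\inf\varphi_{L-1}=m-\rho$ and $\sup\varphi_{L-1}=m+\rho$. Then for every $t\ge0$,
\[
\esssup|\partial_t w_L(t,C_{L-1},1)|=\rho\,\E_Z|r_{W(t)}(X)|+\big|m\,\E_Z[r_{W(t)}(X)]\big|.
\]
\end{cor}

\begin{proof}
Put $g=r_{W(t)}$. By \eqref{eq:key}, the left side is $N_{L-1}(g)$, and $|\varphi_{L-1}-m|\le\rho$ gives the upper bound. For the lower bound, replace $g$ by $-g$ if necessary so that $m\,\E_Z[g(X)]\ge0$. Let $h$ equal $p$ where $g\ge0$ and $q$ elsewhere. As $\varphi_{L-1}(p)\to m+\rho$ and $\varphi_{L-1}(q)\to m-\rho$, the quantity $\E_Z[g(X)\varphi_{L-1}(h(X))]$ tends to the right side.
\end{proof}

For example, if $\varphi_{L-1}=\tanh$, the essential supremum of the speeds in the last layer equals the $L^1$ norm of the residual at all times and at every depth $L\ge3$. For any nonconstant $\varphi_{L-1}$, the two quantities are comparable, so one tends to zero exactly when the other does. This is a quantitative counterpart of the observation in \cite{NP23} that a convergence assumption of this kind is necessary for global convergence.

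\begin{thebibliography}{MMN18}

\bibitem[ALM23]{ALM23}
Andrea Agazzi, Jianfeng Lu, and Sayan Mukherjee, \emph{Global optimality of Elman-type RNN in the mean-field regime}, arXiv:2303.06726 (2023).

\bibitem[CB18]{CB18}
L\'ena\"{\i}c Chizat and Francis Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, Advances in Neural Information Processing Systems, 2018, pp.~3040--3050.

\bibitem[Gra50]{Gra50}
Lawrence M. Graves, \emph{Some mapping theorems}, Duke Math. J. \textbf{17} (1950), 111--114.

\bibitem[MMN18]{MMN18}
Song Mei, Andrea Montanari, and Phan-Minh Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), E7665--E7671.

\bibitem[NP23]{NP23}
Phan-Minh Nguyen and Huy Tuan Pham, \emph{A rigorous framework for the mean field limit of multilayer neural networks}, Math. Stat. Learn. \textbf{6} (2023), 201--357; arXiv:2001.11443.

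\bibitem[PN20]{PN20}
Huy Tuan Pham and Phan-Minh Nguyen, \emph{A note on the global convergence of multilayer neural networks in the mean field regime}, arXiv:2006.09355 (2020).

\bibitem[PN21]{PN21}
Huy Tuan Pham and Phan-Minh Nguyen, \emph{Global convergence of three-layer neural networks in the mean field regime}, International Conference on Learning Representations, 2021.

\bibitem[PPP26]{PPP26}
Romain Petit, Clarice Poon, and Gabriel Peyr\'e, \emph{On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities}, arXiv:2605.10775 (2026).

\end{thebibliography}

\end{document}
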